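# A Sharp Logarithmic Penalty for Uniform Clocks in Asynchronous Sub-Nyquist Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—When sensors observe an $n$-dimensional bandlimited field through fixed matrices, offsets between their clocks allow them to sample below the Nyquist rate. Counting equations on every subspace bounds their common down-sampling factor by a number $\rho$, the redundancy of the network. This paper asks whether known, well-chosen offsets always attain that bound. They do not. The largest feasible integer factor lies between $\rho-\frac12\log_2 n$ and $\rho$, and the lower bound is attained whenever $n$ is a power of two. For sensors of rank at most $m$, the loss is also at most $1+\frac12\log_2 m$. At a prescribed factor $A\ge2$, the largest redundancy at which all offsets can fail is $A-1+\frac{A-1}{2A}\log_2 n+\mathcal O(\log^{2/3}n)$, and we find it exactly when $A\ge1+\log_2 n$. Earlier guarantees for the underlying interpolation problem need a margin at least linear in $n$.**

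***Index Terms*—asynchronous sampling, sub-Nyquist sampling, vector polynomial interpolation, edge-isoperimetric inequality**

## I. Introduction

Sensors in a wide area network seldom share a clock. This can be an advantage, since slow sensors that sample at different instants may together resolve a field that each of them aliases. For a scalar field, $A$ sensors with distinct sampling phases can each run at $1/A$ of the Nyquist rate.

Wai and Scaglione [1], [2] used this effect for a vector field, where each sensor measures several linear combinations of the components on one uniform clock. The least-squares step of their decentralized algorithm presupposes that the samples determine the field at the current offsets. We ask when such offsets exist. A necessary condition is that every subspace of the field receives enough equations per unit time. Is it sufficient, and if not, how much more is needed?

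The literature on multichannel sampling provides necessary density conditions [3], and sufficient conditions that assume an aliasing matrix of full rank [4], [5]. The closest results on when this rank is attained come from coding theory. There, the same matrix decides whether a Reed–Solomon code contains a given local profile. Levi, Mosheiff and Shagrithaya [6] showed that the counting bound is the asymptotic threshold for random evaluation points, and Goyal, Guruswami, Sun and Wootters [7] improved the estimates. In our notation, these results require a margin $\rho-A$ at least linear in the dimension $n$. The margin is $2n$ in [7, Theorem 1.2].

We prove that a margin of $\frac12\log_2 n$ suffices, and that the constant $\frac12$ is optimal. The exact penalty is the number of edges that a set of hypercube vertices can span. For a fixed factor $A$, the optimal constant drops to $(A-1)/(2A)$. Our positive results assume known offsets. The negative results hold whether or not the offsets are known.

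The proofs use several familiar ideas. Passing to leading coefficients is the standard degeneration from the theory of initial ideals. The hypercube recursion is classical [8], [9], and it has a related use in lower bounds for locally decodable codes [10]. One of our extremal examples rests on the fact that a tensor product of balanced vector bundles on the projective line can be unbalanced (cf. [11]). The new step is a dimension inequality that connects the degeneration to the recursion.

Section II reduces the question to polynomial interpolation, and Section III proves the dimension inequality. Section IV derives the recovery conditions and shows that they are sharp. Section V gives examples and consequences.

## II. Problem Statement

Let $\boldsymbol x\in L^2(\mathbb R;\mathbb C^n)$ have its spectrum in $[-\frac12,\frac12]$, so that the Nyquist period is one. A *network* consists of complex matrices $\mathbf H_1,\dots,\mathbf H_N$, each with $n$ columns and rank at most $m$, where $m\ge1$. Sensor $p$ records

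$$\boldsymbol\zeta_p[i]=\mathbf H_p\,\boldsymbol x(iA_p-b_p),\qquad i\in\mathbb Z, \tag{1}$$

where the down-sampling factor $A_p$ is a positive integer and $b_p\in\mathbb R$ is the offset. The offsets $\boldsymbol b$ *resolve* the field if the samples (1) determine every such $\boldsymbol x$. The network is *resolvable* if some $\boldsymbol b$ does so.

Put $A\triangleq\mathrm{lcm}(A_1,\dots,A_N)$ and $Q_p\triangleq A/A_p$. The following is a polynomial form of the aliasing model in [1].

**Observation 1.** *Exactly one of the following holds.*

*(i) Almost every $\boldsymbol b$ resolves the field, and does so stably: $\sum_{p,i}\|\boldsymbol\zeta_p[i]\|^2\ge c(\boldsymbol b)\|\boldsymbol x\|^2$ with $c(\boldsymbol b)>0$.*

*(ii) No $\boldsymbol b$ resolves the field.*

*Case (ii) holds if and only if there is a nonzero $\mathbf P\in\mathbb C[y_1,\dots,y_N,z]^n$ such that*

$$\deg_z\mathbf P\le A-1,\qquad (z^{Q_p}-y_p)\ \text{divides}\ \mathbf H_p\mathbf P\ \text{ for all }p. \tag{2}$$

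*Proof.* For $\nu\in I=[-\frac12,-\frac12+\frac1A)$, let $\mathbf P_\nu(z)=\sum_{a=0}^{A-1}\hat{\boldsymbol x}(\nu+a/A)z^a$. Then $\boldsymbol x(t)=\int_Ie^{j2\pi\nu t}\mathbf P_\nu(e^{j2\pi t/A})\,d\nu$, and Parseval's identity gives

$$\sum_i\|\mathbf H_p\boldsymbol x(iA+\tau)\|^2=\frac1A\int_I\|\mathbf H_p\mathbf P_\nu(e^{j2\pi\tau/A})\|^2d\nu. \tag{3}$$

The samples of sensor $p$ correspond to $\tau=qA_p-b_p$ with $0\le q<Q_p$. The resulting points $e^{j2\pi\tau/A}$ are the roots of $z^{Q_p}-y_p$, where $y_p=e^{-j2\pi b_p/A_p}$.

Let $\mathbf M(\boldsymbol y)$ be the matrix of the map $\mathbf P\mapsto(\mathbf H_p\mathbf P\bmod(z^{Q_p}-y_p))_p$ on vector polynomials of degree less than $A$. If $\mathbf M(\boldsymbol y)$ is injective, (3) gives stability. Otherwise, taking every $\mathbf P_\nu$ equal to one nonzero kernel vector gives a nonzero field whose samples all vanish.

The entries of $\mathbf M$ are polynomials in $\boldsymbol y$. If some $An\times An$ minor is a nonzero polynomial, it is nonzero almost everywhere on the torus, and (i) holds. If not, (ii) holds. The latter happens exactly when $\mathbf M$ has a kernel over $\mathbb C(\boldsymbol y)$, which is (2) after clearing denominators. ∎

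Restrict $\mathbf M$ to polynomials with coefficients in a subspace $U\subseteq\mathbb C^n$. There are $A\dim U$ unknowns and at most $\sum_pQ_p\dim\mathbf H_pU$ independent equations. A resolvable network therefore satisfies the *counting condition*

$$\sum_{p=1}^N\frac{\dim\mathbf H_pU}{A_p}\ge\dim U\qquad\text{for all }U. \tag{4}$$

This is the dimension condition of the Brascamp–Lieb inequalities [12]. For a common factor $A_p=A$, it reads $A\le\rho$, where the *redundancy* is

$$\rho\triangleq\min_{U\ne0}\frac{\sum_p\dim\mathbf H_pU}{\dim U}. \tag{5}$$

We measure how far (4) is from being sufficient by two quantities.

1) For a given network, $A^\star$ is the largest common factor at which it is resolvable, with $A^\star=0$ if there is none.

2) For given $n$ and $A$, the *critical redundancy* $\rho_c(n,A)$ is the supremum of $\rho$ over all networks on $\mathbb C^n$ that are not resolvable at the common factor $A$. The number of sensors and their ranks are unrestricted here.

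By (2), both lead to the question of how large the divisible subspaces of a space of polynomials can be.

## III. A Dimension Inequality for Polynomial Spaces

In this section $\mathbb F$ is any field, $d\ge0$ is an integer, and $Q_1,\dots,Q_N$ are positive integers not exceeding $Q$. Let $V\subset\mathbb F[y_1,\dots,y_N,z]$ be a nonzero finite-dimensional $\mathbb F$-subspace whose elements have $z$-degree at most $d$. Write

$$V_p\triangleq\{f\in V:\ (z^{Q_p}-y_p)\mid f\},\qquad V_{\le t}\triangleq\{f\in V:\ \deg_zf\le t\}.$$

A *list* is a finite multiset with entries in $\{0,\dots,d\}$. We write $|S|$ for its size, $\Sigma S$ for the sum of its entries, and $\uplus$ for the union of lists. The *degree list* $S(V)$ has exactly $\dim V_{\le t}$ entries at most $t$, for every $t$. For two lists, define

$$\kappa(S',S'')\triangleq\min_{0\le t\le d}\big(\#\{a\in S':a>t\}+\#\{a\in S'':a<t\}\big). \tag{6}$$

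Taking $t=0$ and $t=d$ shows that $\kappa(S',S'')\le\min(|S'|,|S''|)$.

### A. Removing one sensor

Put $y=y_N$. For a subspace $W\subseteq V$, let $W^\ell$ be the space of coefficients of $y^\ell$ in those $f\in W$ with $\deg_yf\le\ell$. Its elements do not involve $y$. Filtering $W$ by $y$-degree gives

$$\dim W=\textstyle\sum_\ell\dim W^\ell. \tag{7}$$

Let $\ell_1<\dots<\ell_r$ be the levels with $V^\ell\ne0$. Put $S_k=S(V^{\ell_k})$ and $T_k=S_1\uplus\dots\uplus S_k$. The next lemma shows that $V_N$ can be large only if this operation lowers degrees or splits $V$ among several levels.

**Lemma 1.** *The list $T_r$ is obtained from $S(V)$ by lowering some entries, possibly none. With $\delta\triangleq\Sigma S(V)-\Sigma T_r$, we have*

$$\dim V_p\le\sum_{k=1}^r\dim(V^{\ell_k})_p\qquad(p<N), \tag{8}$$

$$\dim V_N\le\frac{\delta}{Q_N}+\sum_{k=2}^r\kappa(T_{k-1},S_k). \tag{9}$$

*Proof.* For $p<N$, the polynomial $z^{Q_p}-y_p$ does not involve $y$. Hence $(V_p)^\ell\subseteq(V^\ell)_p$, and (8) follows from (7).

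*Step 1: a basis.* Each $V^\ell$ carries two increasing flags, $\{(V_{\le t})^\ell\}_t$ and $\{(V^\ell)_{\le t}\}_t$. Any two flags have a common adapted basis, meaning that each member of either flag is spanned by part of the basis. Choose such a basis at every level, and denote all these vectors by $g_i$, $1\le i\le\dim V$.

Let $\ell(i)$ be the level of $g_i$, let $a_i=\deg_zg_i$, and let $s_i$ be the least $t$ with $g_i\in(V_{\le t})^{\ell(i)}$. Then $a_i\le s_i$, and $T_r$ is the list of the $a_i$. By (7), $\dim V_{\le t}=\#\{i:s_i\le t\}$, so $S(V)$ is the list of the $s_i$. This proves the first assertion, and $\delta=\sum_i(s_i-a_i)$.

*Step 2: a chain.* Call a set of indices a *chain* if its pairs $(a_i,\ell(i))$ are pairwise comparable in the coordinatewise order. Start with all indices of level $\ell_1$. For $k=2,\dots,r$, choose $t$ attaining $\kappa(T_{k-1},S_k)$. Discard the current indices with $a_i>t$, and add the indices of level $\ell_k$ with $a_i\ge t$.

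Each step produces a chain, and the final chain omits at most $\sum_k\kappa(T_{k-1},S_k)$ indices. Now discard also the indices with $s_i-a_i\ge Q_N$, of which there are at most $\delta/Q_N$. Let $C$ be the remaining chain.

*Step 3: a subspace that misses $V_N$.* For $i\in C$, choose $f_i\in V$ with $y$-degree $\ell(i)$, leading $y$-coefficient $g_i$, and $\deg_zf_i\le s_i$. Let $f$ be a nontrivial linear combination of these $f_i$, and let $(a,\ell)$ be the largest pair that occurs in it.

The coefficient of $y^\ell$ in $f$ is a nontrivial combination of the $g_i$ of level $\ell$. Since that basis is adapted to the degree flag, this coefficient has $z$-degree exactly $a$. In particular, $f\ne0$ and $\deg_yf=\ell$. Every index that occurs has $s_i<a_i+Q_N\le a+Q_N$, so $\deg_zf<a+Q_N$.

Suppose that $f=(z^{Q_N}-y)g$. The leading $y$-coefficient of $g$ is minus that of $f$, so $\deg_zg\ge a$. Then $\deg_zf\ge a+Q_N$, a contradiction. Thus the $f_i$ with $i\in C$ are independent modulo $V_N$. It follows that $\dim V_N\le\dim V-|C|$, which gives (9). ∎

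### B. Summing over the sensors

Let $m\in\{1,2,\dots,\infty\}$. A nonnegative function $\Phi$ on nonempty lists is *$m$-admissible* if it does not decrease when an entry is raised, and if

$$\Phi(S'\uplus S'')\ge\Phi(S')+\Phi(S'')+\min\{m,\kappa(S',S'')\}. \tag{10}$$

**Theorem 1.** *For every $m$-admissible $\Phi$,*

$$\sum_{p=1}^NQ_p\min\{m,\dim V_p\}\le\Sigma S(V)+Q\,\Phi(S(V)). \tag{11}$$

*Proof.* We use induction on $N$. The case $N=0$ is trivial. The function $\min\{m,\cdot\}$ is nondecreasing and subadditive. By (8) and the induction hypothesis for each $V^{\ell_k}$, the terms with $p<N$ sum to at most

$$\Sigma T_r+Q\textstyle\sum_k\Phi(S_k).$$

By (9) and (10), the term $p=N$ is at most

$$\delta+Q\sum_{k=2}^r\min\{m,\kappa(T_{k-1},S_k)\}\le\delta+Q\Big(\Phi(T_r)-\sum_k\Phi(S_k)\Big).$$

Add the two bounds, and use $\Sigma T_r+\delta=\Sigma S(V)$ and $\Phi(T_r)\le\Phi(S(V))$. ∎

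### C. Two admissible functions

Define $e_m(1)=0$ and

$$e_m(u)\triangleq\max_{\substack{u'+u''=u\\u',u''\ge1}}\big\{e_m(u')+e_m(u'')+\min(m,u',u'')\big\}. \tag{12}$$

Write $e=e_\infty$. It is known [8], [9] that $e(u)$ equals the number of hypercube edges among the binary expansions of $0,\dots,u-1$, and that no $u$ vertices span more edges. The first values are $0,1,2,4,5,7,9,12$, and $e(2^k)=k2^{k-1}$.

For a list $S$, let $F_S(t)$ be the fraction of its entries that are at most $t$.

**Lemma 2.** *(a) The function $\Phi(S)=e_m(|S|)$ is $m$-admissible, and*

$$e_m(u)\le u\min\{\tfrac12\log_2u,\ 1+\tfrac12\log_2m\}. \tag{13}$$

*(b) For $d\ge1$ and $\epsilon>0$, the following function is $\infty$-admissible, where $u=|S|$:*

$$\Phi_\epsilon(S)\triangleq\Big(\frac d{2(d+1)}+\frac\epsilon4\Big)u\log_2u+\frac u{2\epsilon}\sum_{t=0}^{d-1}\big(1-F_S(t)^2\big). \tag{14}$$

*Proof.* Let $u=u'+u''$ and $\theta=u''/u$. The standard bound $h(\theta)\ge4\theta(1-\theta)$ on the binary entropy gives

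$$u\log_2u-u'\log_2u'-u''\log_2u''\ge4u\theta(1-\theta)\ge2\min(u',u''). \tag{15}$$

(a) Admissibility follows from (12) and $\kappa\le\min(u',u'')$. By (15) and induction, $e_m(u)\le\phi(u)\triangleq\frac u2\log_2u$.

For finite $m$, let $\psi(u)=\phi(u)$ for $u\le m$, and $\psi(u)=u(1+\frac12\log_2m)-m$ for $u\ge m$. The two functions agree at $m$ and $2m$, so $\psi\ge\phi$ on $[1,2m]$ by convexity. Suppose that $u'\le u''$. If $u''\le m$, then (15) gives $\psi(u)\ge\psi(u')+\psi(u'')+u'$. If $u''>m$, then

$$\psi(u)-\psi(u'')=u'(1+\tfrac12\log_2m)\ge\psi(u')+\min(m,u').$$

Hence $e_m\le\psi$ by induction, which completes (13).

(b) Nonnegativity and monotonicity are clear. Let $S=S'\uplus S''$, with $|S'|=u'$ and $|S''|=u''$. Put $F=F_S$, $\Delta=F_{S''}-F_{S'}$ and $D=\sum_{t=0}^{d-1}\Delta(t)^2$. Then $F_{S'}=F-\theta\Delta$ and $F_{S''}=F+(1-\theta)\Delta$. Together with (15), this gives

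$$\Phi_\epsilon(S)-\Phi_\epsilon(S')-\Phi_\epsilon(S'')\ge u\theta(1-\theta)\Big(\frac{2d}{d+1}+\epsilon+\frac D{2\epsilon}\Big). \tag{16}$$

The count in (6) at threshold $t$ equals $uG_t+u\theta(1-\theta)(\Delta(t)+\Delta(t-1))$, where

$$G_t=(1-\theta)(1-F(t))+\theta F(t-1).$$

Since $\Delta(-1)=\Delta(d)=0$ and $\Delta\le\epsilon/2+\Delta^2/(2\epsilon)$, we have $\Delta(t)+\Delta(t-1)\le\epsilon+D/(2\epsilon)$ for every $t$. It remains to find $t$ with $G_t\le\frac{2d}{d+1}\theta(1-\theta)$.

Put $\lambda=(1-\theta)/\theta$ and $Z=\sum_{t=0}^d\lambda^t$. Average $G_t$ with the weights $\lambda^t/Z$. The terms in $F(0),\dots,F(d-1)$ cancel, and the average is

$$\frac{1-\theta}Z\sum_{t=0}^{d-1}\lambda^t=\theta(1-\theta)\Big(2-\frac{1+\lambda^d}Z\Big).$$

Finally, $\lambda^t+\lambda^{d-t}\le1+\lambda^d$ gives $Z\le(d+1)(1+\lambda^d)/2$. The average is therefore at most $\frac{2d}{d+1}\theta(1-\theta)$, as required. ∎

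## IV. Recovery with Asynchronous Uniform Clocks

We now apply Theorem 1 to the model (1), and then construct networks that match the resulting bounds.

### A. A sufficient condition

**Theorem 2.** *Let the sensors have rank at most $m$, and put $A_{\min}=\min_pA_p$. Suppose that every nonzero subspace $U\subseteq\mathbb C^n$ satisfies*

$$\sum_{p=1}^N\frac{\dim\mathbf H_pU}{A_p}>\Big(1-\frac1A\Big)\dim U+\frac{e_m(\dim U)}{A_{\min}}. \tag{17}$$

*Then almost every choice of offsets resolves the field stably. In particular, for a common down-sampling factor,*

$$\rho-\min\{\tfrac12\log_2n,\ 1+\tfrac12\log_2m\}\le A^\star\le\rho. \tag{18}$$

*Proof.* Suppose that the network is not resolvable, and take $\mathbf P$ as in (2). Let $U\subseteq\mathbb C^n$ be the span of its coefficient vectors, taken over all monomials in $(\boldsymbol y,z)$. Let $V$ be the $\mathbb C$-span of its entries. These are the column and row spaces of one matrix, so they have the same dimension $u\ge1$.

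For the same reason, the entries of $\mathbf H_p\mathbf P$ span a space of dimension $\dim\mathbf H_pU\le m$. By (2), this space lies in $V_p$. Apply Theorem 1 with $d=A-1$ and $Q=A/A_{\min}$. For every $m$-admissible $\Phi$, we obtain

$$\sum_pQ_p\dim\mathbf H_pU\le(A-1)u+Q\,\Phi(S(V)). \tag{19}$$

Taking $\Phi(S)=e_m(|S|)$ and dividing by $A$ contradicts (17).

The upper bound in (18) is (4). For the lower bound, the network is not resolvable at the common factor $A^\star+1$. Hence (19) gives $\rho\le A^\star+e_m(u)/u$ for some $u\le n$, and (13) applies. ∎

We have $e_m(u)=u-1$ when $u\le3$ or $m=1$. For a common factor, the counting condition is therefore sufficient whenever $n\le3$ or $m=1$. The case $m=1$ can also be derived from Edmonds' base packing theorem [13]. For $m=2$, the sensor rank simulated in [1], (18) gives $A^\star\in\{\lfloor\rho\rfloor-1,\lfloor\rho\rfloor\}$ in every dimension.

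### B. The critical redundancy

From now on all $Q_p=1$. We first show that a polynomial space with large divisible subspaces produces a redundant network that cannot be resolved.

**Lemma 3.** *Let $V\subset\mathbb C[y_1,\dots,y_N,z]$ have $z$-degree at most $d$, with $1\le\dim V\le n$. Then*

$$\rho_c(n,d+1)\ge\mu(V)\triangleq\frac{\sum_p\dim V_p}{\dim V}.$$

*Proof.* Choose a nonzero subspace $W\subseteq V$ that maximizes $\mu(W)$, and put $w=\dim W$. Let the entries of $\mathbf P$ be a basis of $W$, and identify a row vector $\boldsymbol h$ with $\boldsymbol h\mathbf P\in W$. Let $\mathbf H_p$ have row space $W_p$. Then (2) holds with $A=d+1$.

If $U\subseteq\mathbb C^w$ has annihilator $W'\subseteq W$, then $\dim\mathbf H_pU=\dim W_p-\dim W'_p$. By the maximality of $\mu(W)$,

$$\textstyle\sum_p\dim\mathbf H_pU\ge\mu(W)(w-\dim W')=\mu(W)\dim U.$$

Thus this network has $\rho\ge\mu(W)\ge\mu(V)$.

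If $w<n$, pad $\mathbf P$ and the $\mathbf H_p$ with zeros, and add $\lceil\mu(W)\rceil$ sensors that each read the last $n-w$ coordinates. Condition (2) persists. So does the bound on $\rho$, because $\dim U$ is at most the sum of the dimensions of its projections onto the two blocks. ∎

**Theorem 3.** *Let $n,A\ge2$ and $L=\log_2n$.*

*(a) If $A\ge1+L$, then*

$$\rho_c(n,A)=A-1+\max_{1\le u\le n}\frac{e(u)}u. \tag{20}$$

*This equals $A-1+L/2$ when $n$ is a power of two.*

*(b) For all $n,A\ge2$,*

$$-\sqrt L-1\ \le\ \rho_c(n,A)-(A-1)-\frac{A-1}{2A}L\ \le\ \min\Big\{L^{2/3},\sqrt{(A-1)L/2}\Big\}. \tag{21}$$

*Proof.* Put $d=A-1$.

*Upper bounds.* Inequality (19) with $\Phi(S)=e(|S|)$ gives the upper bound in (20) for every $A$. In particular, $\rho_c\le d+L/2$. With $\Phi=\Phi_\epsilon$ and $\epsilon=\sqrt{2d/L}$, it gives

$$\rho_c\le d+\frac{dL}{2(d+1)}+\frac{\epsilon L}4+\frac d{2\epsilon}=d+\frac{dL}{2(d+1)}+\sqrt{dL/2}.$$

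The middle term of (21) is therefore at most both $\alpha=L/(2(d+1))$ and $\beta=\sqrt{dL/2}$. Moreover, $\min(\alpha,\beta)\le(\alpha\beta^2)^{1/3}\le L^{2/3}$.

*Lower bound in (a).* For three sensors, put

$$f_0=(y_3-y_2)(z-y_1),\qquad f_1=(y_1-y_3)(z-y_2). \tag{22}$$

Then $f_0+f_1=(y_1-y_2)(z-y_3)$. Take $d$ copies $f_0^{(k)},f_1^{(k)}$ of this pair, on disjoint triples of $y$-variables and with the same $z$. For $\sigma\in\{0,1\}^d$, let $f_\sigma=\prod_kf^{(k)}_{\sigma_k}$. These products have $z$-degree $d$. They are linearly independent, because at $z=0$ they are products of independent pairs in disjoint sets of variables.

Fix $u\le n\le2^d$. Let $V$ be spanned by the $f_\sigma$ for which $\sigma$ is the binary expansion of one of $0,\dots,u-1$. In the $k$th triple, the first sensor's factor divides each $f_\sigma$ with $\sigma_k=0$, and the second's divides each $f_\sigma$ with $\sigma_k=1$. These two sensors contribute at least $u$ to $\sum_p\dim V_p$.

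The third sensor's factor divides $f_\sigma+f_{\sigma'}$ for each hypercube edge $\{\sigma,\sigma'\}$ in direction $k$. Those edges are disjoint, so the sums are independent. Adding over $k$ gives $\sum_p\dim V_p\ge du+e(u)$, and Lemma 3 proves (20).

*Lower bound in (b).* We use a classical model of the two-row Specht modules. Fix integers $c\ge1$ and $i\ge0$, and let $N=2i+c$. Let $\mathcal M_k$ be the span of the products of $k$ distinct factors $z-y_p$. It has dimension $\binom Nk$, and we set $\mathcal M_{-1}=0$. Define

$$V=\{f\in\mathcal M_{i+c}:\deg_zf\le c\}=\ker\big(\partial_z^{c+1}:\mathcal M_{i+c}\to\mathcal M_{i-1}\big).$$

Up to the factor $(c+1)!$, the matrix of this map is the inclusion matrix between the $(i-1)$-subsets and the $(i+c)$-subsets of an $N$-set. By Gottlieb's theorem [14], the inclusion matrix between the subsets of two given sizes has full rank in characteristic zero. Hence

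$$\dim V=\binom Ni-\binom N{i-1}=\frac{c+1}{i+c+1}\binom Ni.$$

The space $V_p$ contains $(z-y_p)g$ whenever $g$ is a combination of products of $i+c-1$ of the other factors and $\partial_z^cg=0$. By rank–nullity,

$$\sum_p\dim V_p\ge N\left[\binom{N-1}{i+c-1}-\binom{N-1}{i-1}\right]=c\binom Ni.$$

Therefore

$$\mu(V)\ge c+\frac{c\,i}{c+1},\qquad\dim V\le2^{2i+c}. \tag{23}$$

Choose $c=\min(d,\lfloor\sqrt L\rfloor)$ and $i=\lfloor(L-c)/2\rfloor$, so that $\dim V\le n$. Multiply $V$ by $d-c$ factors $z-y_q$ in new variables. This raises the degree bound to $d$ and adds $d-c$ to $\mu$. Lemma 3 now gives

$$\rho_c\ge d+\frac{cL}{2(c+1)}-\frac{\sqrt L}2-1.$$

If $c=d$, we are done. Otherwise $c+1>\sqrt L$, so $cL/(2(c+1))\ge L/2-\sqrt L/2$, and (21) follows again. ∎

In particular, at half the Nyquist rate the critical redundancy is $\frac14\log_2n+\mathcal O(\sqrt{\log n})$. No fixed amount of redundancy guarantees recovery at this rate in all dimensions.

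## V. Examples and Consequences

*A tight frame that attains the bound.* Let $\boldsymbol h_1,\boldsymbol h_2,\boldsymbol h_3$ be unit row vectors in $\mathbb R^2$ that sum to zero. For $n=2^k$, consider the $3k$ sensors

$$\mathbf I_2\otimes\dots\otimes\boldsymbol h_s\otimes\dots\otimes\mathbf I_2,$$

where $s\in\{1,2,3\}$ and $\boldsymbol h_s$ occupies any of the $k$ positions. Each sensor has orthonormal rows, and $\sum_p\mathbf H_p^*\mathbf H_p=\frac{3k}2\mathbf I$. If $\boldsymbol\Pi_U$ is the orthogonal projector onto $U$, then $\dim\mathbf H_pU\ge\operatorname{tr}(\mathbf H_p\boldsymbol\Pi_U\mathbf H_p^*)$, with equality for $U=\mathbb C^n$. Hence $\rho=3k/2$.

Define $\mathbf P$ by $\boldsymbol h_1\mathbf P=f_0$ and $\boldsymbol h_2\mathbf P=f_1$, using (22). The tensor product of $k$ copies of $\mathbf P$, on disjoint triples of variables, satisfies (2) for every $A\ge k+1$. Together with (18), this gives

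$$A^\star=k=\rho-\tfrac12\log_2n.$$

With a common integer factor, this network must take at least $\frac32n$ scalar samples per Nyquist period, whatever its offsets. Its sensors have rank $m=n/2$, so the loss is $\frac12+\frac12\log_2m$, within $\frac12$ of the rank bound in (18). For $k=2$ we have $\rho=3$ and $A^\star=2$. The counting condition is thus already insufficient in dimension four.

*Rank two at half the Nyquist rate.* Take $c=1$ and $i=2$ in (23). Then $N=5$, $\dim V=5$ and $\dim V_p\ge2$. Theorem 1 gives $\sum_p\dim V_p\le5+e(5)=10$, so every $V_p$ has dimension two. The construction in Lemma 3, before padding, yields five sensors of rank at most two, on a field of dimension at most five. They satisfy the counting condition at $A=2$, yet no offsets resolve the field.

*Nonuniform clocks remove the penalty.* Suppose that $\rho>A$, and let each sensor repeat a pattern of $J$ sampling instants with period $JA$. Its average rate is still $1/A$. This is the model (1) with $JN$ sensors, common factor $JA$ and redundancy $J\rho$. By Theorem 2, almost every choice of patterns resolves the field once

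$$J\ge\frac{\log_2n}{2(\rho-A)}.$$

The logarithmic loss is therefore caused by the uniform clocks.

*Reed–Solomon codes.* Theorem 1 holds over every field. Let the $\mathbf H_p$ have entries in $\mathbb F_q$, define $\rho$ using $\mathbb F_q$-subspaces, and suppose that $\rho>A-1+\frac12\log_2n$. The proof of Theorem 2 shows that $\mathbf M(\boldsymbol y)$ has a nonzero $An\times An$ minor. Its degree is at most $nA(A-1)/2$.

Draw the $y_p$ independently and uniformly from $\mathbb F_q$. By the Schwartz–Zippel lemma, with probability at least $1-nA^2/(2q)$, no nonzero vector polynomial of degree less than $A$ satisfies $\mathbf P(y_p)\in\ker\mathbf H_p$ for all $p$. For a fixed profile over a large field, this replaces the linear margin of [7] by a logarithmic one. We do not improve the much smaller failure probabilities that [6], [7] obtain at their larger margins.

## VI. Conclusion

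We have determined how closely uniform clocks with known offsets can approach the counting bound for a vector field. The loss in the common down-sampling factor is at most $\frac12\log_2n$, and tight frames attain it when $n$ is a power of two. The critical redundancy is given exactly for $A\ge1+\log_2n$, and to within $\mathcal O(\log^{2/3}n)$ for every $A\ge2$. Its exact value for smaller $A$ remains open, as do the optimal penalty for unequal factors and the size of the stability constant.
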